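# Nucleation of frustration in the coloring problem: a non-convex rate function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large deviations of the ground-state energy of the $q$-coloring problem on Erdős–Rényi graphs, for every $q\ge3$ and every mean degree below the threshold at which this energy becomes extensive. The exponential cost of a small energy density $\epsilon$ is proved to be $q\epsilon\,[\ln(1/\epsilon)+4\ln\ln(1/\epsilon)+O(1)]$. It is not convex, and the Legendre transform used in the large deviations cavity method underestimates it by an unbounded factor, even if the potential is computed exactly. The main step is a locality theorem: except with exponentially small probability, all the frustration is carried by a small subgraph. We also treat subextensive energies, whose cost for three colors changes form at the scale $N^{1/4}$.

## I. INTRODUCTION

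A random instance of a constraint satisfaction problem can be unusually frustrated in two ways. Its constraints may be slightly biased throughout the system, or a small region may be very atypical while the rest stays ordinary. Mean-field calculations are well suited to the first mechanism. The second resembles the nucleation of a droplet.

Rivoire's large deviations cavity method (LDCM) [1], like the replica calculation of Montanari and Zecchina [2], weights the graphs by an exponential of their energy and recovers a rate function by a Legendre transformation. For 3-coloring, it predicts that a typically colorable ensemble becomes unsatisfiable under a sufficient bias. The calculation can be refined by further steps of replica symmetry breaking, but its output remains convex. Ref. [1] warns that true rate functions need not be convex, and refers to an example in [3].

We show that this limitation applies throughout the satisfiable phase of the coloring problem, and we measure its size. A convex rate function would be $O(\epsilon)$ at small energy density $\epsilon$. We prove a lower bound $q\epsilon[\ln(1/\epsilon)+4\ln\ln(1/\epsilon)-O(1)]$, and match it with a droplet of mean degree of order $\ln^2(1/\epsilon)$. The difficulty is to exclude cheaper deviations spread over the whole graph, for mean degrees up to a threshold whose value is unknown.

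The general bound previously available, to our knowledge, comes from martingale concentration and is of order $\epsilon^2$. Achlioptas and Friedgut [4] proved that colorability has a sharp threshold sequence, and Bayati, Gamarnik and Tetali [5] that the mean energy density converges. Closest to our locality theorem are the recent proofs of the satisfiability conjecture for $K$-SAT [6,7], and the passage from zero energy density to satisfiability in [8]. They use the fact that a system with many frozen variables cannot survive many new constraints. They concern typical instances, whereas we need exponentially small error probabilities.

We borrow that fact, in the form it takes for coloring in [4]. The closure of a set of defects goes back to Shamir and Spencer and to Łuczak [9], who repair the defects with additional colors. Repeated closures are used in proof complexity [10], and our count of failed repairs is in the spirit of Moser and Tardos [11]. A competition between many small copies and one dense subgraph is known for the upper tails of subgraph counts [12,13].

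Section II states the results and their consequences for the LDCM. Section III proves the locality theorem, and Section IV derives the large deviations estimates from it. A conclusion lists what remains open.

## II. COLORING AND LARGE DEVIATIONS

### A. The coloring problem

A *coloring* assigns one of $q$ colors to each node of a graph, and is *proper* if no edge is monochromatic. The ground-state energy $E(H)$ of a graph $H$ is the least number of monochromatic edges in a coloring of $H$. We write $H[K]$ for the subgraph induced on $K$.

The random graph $G$ has $N$ nodes, each edge being present independently with probability $p=\gamma/N$. We write $E=E(G)$. As in [1], the satisfiable phase is defined by the vanishing of the energy density:
$$
\gamma_c=\gamma_c(q)=\sup\{\gamma:\ \mathbb E[E]/N\to0\}.
$$
By monotonicity, $\mathbb E[E]=o(N)$ for every $\gamma<\gamma_c$. If $G$ is colorable with probability tending to one, then $\gamma\le\gamma_c$. Thus $\gamma_c\ge2(q-1)\ln(q-1)$ by [14]. The cavity prediction for three colors is $\gamma_c\simeq4.69$ [15].

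**Throughout, $q\ge3$ and $0<\gamma<\gamma_c$ are fixed, and $N$ is large.** Constants may depend on $q$ and $\gamma$.

### B. Large deviations

**Theorem 1 (locality):** *For every $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, the graph $G$ has a set $K$ of at most $\delta N$ nodes with the following property. Every coloring of $K$, proper or not, extends to a coloring of $G$ whose monochromatic edges all lie inside $K$. In particular, $E(G)=E(G[K])$.*

We do not assume a large deviations principle. Let $L^-(\epsilon)$ and $L^+(\epsilon)$ be the lower and upper limits of
$$
-\frac1N\ln\mathbb P\big[E=\lceil\epsilon N\rceil\big].
$$
Under the Ansatz of [1], both equal the rate function $L(\epsilon)$.

**Theorem 2 (rate function):** *As $\epsilon\to0^+$,*
$$
L^\pm(\epsilon)=q\epsilon\left[\ln\frac1\epsilon+4\ln\ln\frac1\epsilon+O(1)\right].\tag{1}
$$

The first two terms do not depend on $\gamma$, however close it is to $\gamma_c$.

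**Theorem 3 (subextensive energies):**

*(i) The probability that $G$ is not colorable satisfies*
$$
\mathbb P[E\ge1]\sim\frac{\gamma^{q(q+1)/2}}{(q+1)!}\,N^{-(q+1)(q-2)/2}.
$$

*(ii) Let $m\to\infty$ with $m=o(N)$. If $q=3$, assume also that $m\ge N^{1/4}$. Then*
$$
-\ln\mathbb P[E=m]\sim qm\ln(N/m).
$$

*(iii) If $q=3$ and $1\le m\le N^{1/4}$, then*
$$
-\ln\mathbb P[E=m]=m\ln(N^2m)+O(m).
$$

The cost in (ii) is attained by one dense droplet, and that in (iii) by $m$ disjoint copies of the complete graph $K_4$. The proofs show that (1), (ii) and (iii) also hold for the tails $\mathbb P[E\ge m]$.

### C. Consequences for the cavity method

The LDCM aims at the limit $\mathcal F$ of the potentials
$$
\mathcal F_N(y)=-\frac1N\ln\mathbb E[e^{-yE}],
$$
and proposes the rate function $\hat L(\epsilon)=\sup_y[\mathcal F(y)-y\epsilon]$. The $\mathcal F_N$ are concave and locally uniformly bounded, so they have subsequential limits.

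**Corollary 4:** *For every subsequential limit $\mathcal F$, there are $y_c<0$ and $\epsilon_*>0$ such that*
$$
\mathcal F(y)=0\quad(y\ge y_c),\qquad \mathcal F(y)\le\epsilon_*(y-y_c)\quad(y\le y_c).
$$
*Consequently $\hat L(\epsilon)=|y_c|\epsilon$ on $[0,\epsilon_*]$, and $L^-(\epsilon)/\hat L(\epsilon)\to\infty$ as $\epsilon\to0^+$.*

The biased ensemble thus has a first order transition at a negative temperature. Since the corollary concerns the exact potential, no better Ansatz for $\mathcal F$ can close the gap.

Our results do not contradict the rate function of the *complexity* computed in [1]. They show that a positive cost for making the complexity negative cannot be read as the cost of leaving the satisfiable phase. That cost is zero, because $L^+(\epsilon)\to0$.

## III. THE LOCALITY OF FRUSTRATION

We start from a coloring with few defects and repair them one at a time. A node $u$ can be colored last if all its neighbors but one share a color. We therefore try to impose a common color on these neighbors. The first neighbor that resists is left alone, and only the later ones create new defects. Each time the repair spreads, it thus leaves behind an edge that leads to a resisting node and is never used again. We show that a long run with many such edges is very unlikely.

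### A. A reserve of nodes and edges

Fix $a\in(0,1)$ with $\gamma'=(1+a)(\gamma+a)<\gamma_c$, and set
$$
\lambda=8e^{8\gamma},\qquad h=e^{4\lambda\gamma},\qquad\theta=e^{-(16+8h)\gamma}.\tag{2}
$$
The other constants are chosen in the following order. First come $R$ and $\Lambda$, given by Lemma 6. Next, $b>0$ is taken small, with $2b\max(R,\Lambda)\le a$, and we put $s=\lfloor bN\rfloor$. Last, $\eta>0$ is taken small, with $22\eta<\min(b,\delta)$.

On an ordered set $V$ of $N+2sR\le2N$ nodes, draw independently:

- a binomial random graph $G^*$ with edge probability $p$;
- binomial random graphs $F_1,\dots,F_{2s}$ with edge probability $\Lambda/N^2$;
- a uniformly random sequence $Z_1,\dots,Z_{2s}$ of disjoint sets of $R$ nodes.

We realize $G$ as $G^*$ with all the $Z_i$ deleted. Let $G^+=G^*\cup F_1\cup\dots\cup F_{2s}$. Except with exponentially small probability, the following hold.

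- **(P1)** Deleting some set $U$ of at most $\eta N$ nodes makes $G^+$ properly colorable.
- **(P2)** For $22\eta N<k\le2s$, no set of $k$ nodes spans $1.05k$ or more edges of $G^*$.
- **(P3)** All degrees in $G^*$ are at most $s$.

Indeed, $G^+$ is binomial with edge probability at most $\gamma'/|V|$, so its mean energy is $o(N)$. Its edge-exposure martingale has increments at most $1$ and total conditional variance $O(N)$. Freedman's inequality [16] then gives $E(G^+)\le\eta N$ except with exponentially small probability. Taking one end of each monochromatic edge yields (P1). This is the only use of $\gamma<\gamma_c$ in this section.

For small $b$, (P2) fails with probability at most
$$
\sum_{22\eta N<k\le2s}\left[\frac{2eN}{k}\Big(\frac{e\gamma k}{N}\Big)^{1.05}\right]^k\le\sum_{k>22\eta N}2^{-k}.
$$
Finally, (P3) fails with probability at most $2N(2\gamma)^s/s!$.

### B. The cost of deficient nodes

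Given $i\le2s$, a set $X\subseteq V$ and a partial coloring $\tau$ of $V$, put
$$
V_i=V\setminus(X\cup Z_1\cup\dots\cup Z_{i-1}).
$$
Let $\mathcal S_i(X,\tau)$ be the set of proper colorings of
$$
(G^*\cup F_{i+1}\cup\dots\cup F_{2s})[V_i]
$$
that agree with $\tau$ wherever both are defined. Let $\mathcal S_i^+(X,\tau)$ consist of those that are also proper on $F_i[V_i]$.

A node of $V_i$ is *deficient* if it does not take all $q$ colors as the coloring ranges over $\mathcal S_i(X,\tau)$. The set of deficient nodes is $D_i(X,\tau)$.

The first lemma is a version of the argument of [4] that trades prescribed colors for random edges.

**Lemma 5:** *For every $\zeta>0$ there is $\Lambda=\Lambda(\zeta,q,\gamma)$ with the following property. Let $\mathcal S$ be any set of colorings of a set $V'\subseteq V$. Let $A$ contain each node independently with a common probability at most $(\gamma+1)/N$. Let $F$ be an independent binomial graph with edge probability $\Lambda/N^2$. Then the probability that both events below occur is at most $\zeta$.*

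*(a) There is a color that appears on $A\cap V'$ in every member of $\mathcal S$.*

*(b) Some member of $\mathcal S$ is proper on $F[V']$.*

*Proof.* We may suppose that (a) has probability greater than $\zeta$, and we bound the probability of (b). Say that a set or tuple of nodes *blocks* the color $\alpha$ if every member of $\mathcal S$ uses $\alpha$ on it. Some $\alpha$ is blocked by $A$ with probability greater than $\zeta/q$.

Choose $k=k(\zeta,q,\gamma)$ with $\mathbb P[|A|>k]\le\zeta/(2q)$. Blocking is monotone, so a uniform $k$-subset of $V$ blocks $\alpha$ with probability at least $\zeta/(2q)$. A uniform $k$-tuple then does so with probability at least $\beta=\zeta/(3q)$.

Take independent uniform nodes $x_j^0,x_j^1$ for $j\le k$. By $k$ applications of the Cauchy–Schwarz inequality, all $2^k$ tuples $(x_1^{\omega_1},\dots,x_k^{\omega_k})$ block $\alpha$ with probability at least $\beta^{2^k}$. In that case, each $\sigma\in\mathcal S$ gives the color $\alpha$ to both nodes of some pair. Otherwise we could pick from each pair a node not colored $\alpha$, and obtain a tuple that does not block.

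Now take $t$ independent groups of $k$ pairs. Some member of $\mathcal S$ is proper on all of them with probability at most $(1-\beta^{2^k})^t$, which is at most $\zeta/3$ for a large constant $t$. For large $\Lambda$, the graph $F$ has at least $tk$ edges with probability at least $1-\zeta/3$. A random choice of $tk$ of them is within total variation $o(1)$ of independent uniform pairs. So (b) has probability at most $\zeta$. ∎

A *schedule* is a deterministic object consisting of a set $W$ of pairs of nodes, a set $I\subseteq\{1,\dots,2s\}$, and triples $(X_i,\tau_i,u_i)$ for $i\in I$. The sets $X_i$ increase with $i$, the $\tau_i$ are partial colorings, and the $u_i\in X_i$ are distinct nodes. The *support* $\Omega$ consists of all nodes occurring in $W$, in the $X_i$, or in the domains of the $\tau_i$. We require $|\Omega|\le2s$.

The schedule is *realized* if $W\subseteq G^*$ and, for every $i\in I$:

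- $\mathcal S_i^+(X_i,\tau_i)$ is nonempty;
- an edge of $G^*$ not in $W$ joins $u_i$ to $D_i=D_i(X_i,\tau_i)$.

**Lemma 6:** *There are $R$ and $\Lambda$, depending only on $q$ and $\gamma$, such that for small $b$ every schedule is realized with probability at most $p^{|W|}\theta^{|I|}$.*

*Proof.* Put $\theta_1=(\theta/3)^3$ and $\rho=\min(1,\theta_1/\gamma)$. Choose $R$ with $(1-\rho/4)^R\le\theta_1$, and take $\Lambda$ from Lemma 5 with $\zeta=\theta_1/R$. Assume $b\le\rho/4$.

Condition on $W\subseteq G^*$. If the schedule is realized, each $i\in I$ satisfies one of three events.

1. $|D_i|<\rho N$, and an edge of $G^*$ not in $W$ joins $u_i$ to $D_i$.
2. $|D_i|\ge\rho N$, and $Z_i$ misses $D_i\setminus\Omega$.
3. $Z_i$ meets $D_i\setminus\Omega$, and $\mathcal S_i^+(X_i,\tau_i)\ne\emptyset$.

We claim that, for each type and each $J\subseteq I$, the events of that type hold for all $i\in J$ with probability at most $\theta_1^{|J|}$. In each case we remove one index from $J$ and use induction.

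*Type 1.* Let $i=\min J$, and condition on everything except the pairs of $G^*$ containing $u_i$. For $j\ge i$ in $J$ we have $u_i\in X_j$, and the $u_j$ are distinct. Hence $D_i$ and all the later events are determined. The event at $i$ has conditional probability at most $p\rho N\le\theta_1$.

*Type 2.* Let $i=\max J$, and condition on all the graphs and on $Z_1,\dots,Z_{i-1}$. This determines $D_i$ and the earlier events. If $|D_i|\ge\rho N$, then $D_i\setminus\Omega$ contains at least $\rho N/2$ of the at most $2N$ nodes available to $Z_i$. It is missed with probability at most $(1-\rho/4)^R\le\theta_1$.

*Type 3.* Let $i=\min J$, condition on all the $Z_j$, and fix $z\in Z_i\setminus\Omega$. Condition further on everything except $F_i$ and the pairs containing $z$ in the other graphs. The later events are determined, since they involve neither $F_i$ nor any node of $Z_i$.

Apply Lemma 5 to $\mathcal S=\mathcal S_i(X_i\cup\{z\},\tau_i)$, to $F=F_i$, and to the neighborhood $A$ of $z$ in $G^*\cup F_{i+1}\cup\dots\cup F_{2s}$. Since $z\notin\Omega$, this neighborhood is unaffected by the conditioning on $W$, and $\tau_i$ prescribes no color at $z$. So $z\in D_i$ implies (a), while $\mathcal S_i^+(X_i,\tau_i)\neq\emptyset$ implies (b). Summing over $z$ gives a factor $R\zeta=\theta_1$.

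This proves the claim. There are $3^{|I|}$ assignments of types, and each uses some type at least $|I|/3$ times. The conditional probability of realization is therefore at most $3^{|I|}\theta_1^{|I|/3}=\theta^{|I|}$. ∎

### C. The repair procedure

Assume (P1)–(P3). From now on, adjacency refers to $G^*$.

For disjoint sets $C$ and $Y$, let $\mu_C(Y)$ count the edges with one end in $Y$ and the other in $Y\cup C$. The procedure will set aside a set $Q$ of nodes, initially empty. A set $Y$ disjoint from $C\cup Q$ is *dense over* $C$ if
$$
1\le|Y|\le s\qquad\text{and}\qquad\mu_C(Y)\ge1.1\,|Y|.
$$
We call $C$ *closed* if no set is dense over it. An inclusion-minimal dense set is connected, because $\mu_C$ is additive over components.

Starting from $U$, absorb dense sets until a closed set $K$ is reached. Then
$$
|K|\le22\eta N.\tag{3}
$$
Otherwise, the first set of size $k>22\eta N$ encountered would have $k\le2s$. It would span at least $1.1(k-\eta N)\ge1.05k$ edges, contrary to (P2).

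Fix any coloring of $K$. The procedure maintains a set $C$ with a coloring $\tau$, a subset $B\subseteq C$ of *detached* nodes, and the set $Q$, disjoint from $C$. Initially $C=B=K$, and $\tau$ is the given coloring.

A node is *pending* if it lies outside $C\cup Q$ and has a neighbor in $B$. If no node is pending, the procedure *succeeds*. Otherwise it performs the following round, at the start of which $C$ is closed and $|C\cup Q|\le s$.

**Step 1.** Let $u$ be the smallest pending node. Its *children* are its neighbors outside $C\cup Q$. Closedness, applied to $u$ together with zero, one or two children, gives three facts:

- $u$ has exactly one neighbor in $C$, its *parent*, which lies in $B$;
- no child has a neighbor in $C$;
- no two children are adjacent.

Let $\alpha$ be the color of the parent, and put $u$ in $Q$.

**Step 2.** Test the children in order. Tests are numbered consecutively over the whole run. If the child $w$ is the subject of test $i$, compute $D_i(B\cup Q,\tau)$ from the current state.

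- If $w\notin D_i$, put $w$ in $C$ with color $\alpha$.
- If $w$ is the first child of this round found deficient, *skip* it, leaving the state unchanged.
- If $w$ is a later deficient child, put it in $C$ with color $\alpha$, and detach it.

**Step 3.** Start with $Y=\emptyset$. While $|C\cup Q\cup Y|\le s$ and some set is dense over $C\cup Y$, add a minimal such set to $Y$. If at the end $|C\cup Q\cup Y|>s$, the procedure *fails*. Otherwise, extend $\tau$ to $Y$ without creating a monochromatic edge, and add $Y$ to both $C$ and $B$. The set $C$ is closed again.

**Lemma 7:** *The extension in Step 3 exists. If the procedure succeeds, the coloring of $K\cap V(G)$ extends to $G$ with no monochromatic edge outside $K$.*

*Proof.* Let $C^{\rm old}$ and $C$ be the colored sets before Step 1 and after Step 2. Take a nonempty $Y'\subseteq Y$ and write $\mu=\mu_C(Y')$. Let $T$ consist of $u$ and its colored children adjacent to $Y'$, with $T=\emptyset$ if there is no such child. Then $|T|\le2\mu$ and $|Y'\cup T|\le s$. Since $C^{\rm old}$ was closed,
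$$
\mu+|T|\le\mu_{C^{\rm old}}(Y'\cup T)<1.1\,(|Y'|+|T|).
$$
Hence $\mu<\frac{11}{8}|Y'|<\frac32|Y'|$. Some node of $Y'$ therefore has at most two neighbors in $Y'\cup C$. Removing such nodes successively, and coloring them in the reverse order, gives the extension. In particular, $\tau$ never has a monochromatic edge outside $K$.

Next, whenever exactly $i-1$ tests have been completed, with $i\le 2s$, we have
$$
\mathcal S_i^+(B\cup Q,\tau)\ne\emptyset.\tag{4}
$$
Initially this is (P1). Enlarging $B\cup Q$ preserves it, and the colors of detached nodes impose no condition. At test $i$, a color is prescribed to an undetached node only if that node lies outside $V_i$ or can take every color. So $\mathcal S_i$ remains nonempty after the test, and its members restrict to members of $\mathcal S_{i+1}^+$. This proves (4).

On success, (4) gives a proper coloring of $G-(B\cup Q)$ that agrees with $\tau$. Extend it to the nodes of $B$ by $\tau$. As no node is pending, all neighbors of $B$ lie in $C\cup Q$, so no monochromatic edge appears outside $K$.

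Finally, color the nodes of $Q$ in the reverse order of their arrival. When $u$ is reached, its colored neighbors are among its parent and children. All of these except the skipped child share one color. Since $q\ge3$, a color is available for $u$. ∎

By (P3), we have $|C\cup Q\cup Y|\le2s$ at all times, even in a failing round. The number of tests never exceeds $|C\cup Q|$, so the reserve is never exhausted.

### D. Counting the failures

Consider a failed run. For bookkeeping, add the last set $Y$ to $C$ and $B$ with arbitrary colors, so that $s<|C\cup Q|\le2s$ at the end.

Each set absorbed in Step 3 is connected. It is also adjacent to a newly colored child or to a set absorbed earlier in that round, since it would otherwise be dense over $C^{\rm old}$. Hence $Y$ is spanned by a forest with $|Y|$ edges, rooted at the colored children. Moreover $\mu_C(Y)\ge1.1|Y|$, with $C$ taken after Step 2. So this quantity counts at least $\lceil|Y|/10\rceil$ edges outside the forest.

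The *record* of the run consists of $K$ with its coloring, followed by these data for each round:

- the colored children, with their edges to $u$;
- whether a child was skipped and, if so, a mark on each colored child: tested before the skip, tested after it and not detached, or detached;
- the set $Y$, its colors, a forest as above, and $\lceil|Y|/10\rceil$ further edges counted by $\mu_C(Y)$.

In addition, whenever a node $x$ is detached, including $x\in K$, the record lists the nodes that will later enter $Q$ with parent $x$, together with their edges to $x$. The identity of a skipped child is not recorded as such.

In each round, $u$ is the smallest listed node not yet in $Q$, because all such nodes are pending and $u$ is one of them. The record therefore determines the set $I$ of tests at which a skip occurs, and the triples $(B\cup Q,\tau,u)$ at these tests. Together with the set $W$ of recorded edges, they form a schedule supported in $C\cup Q$.

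No edge is recorded twice. An edge from Step 3 has both ends in the final set $C$, and is recorded in the round in which its later end is colored. Every other recorded edge joins some $u\in Q$ to its parent or to a child colored in Step 2 of its round. In particular, the edge from $u$ to its skipped child is not in $W$. With (4), this shows that the schedule is realized.

By Lemma 6, the probability that (P1)–(P3) hold and the procedure fails for some coloring of $K$ is at most
$$
\sum_{\text{records}}p^{|W|}\theta^{|I|},\tag{5}
$$
where the sum is over all possible records of failed runs.

Give each colored node an extra factor $2$, each listed node a factor $2\lambda$, and each round a factor $1/\lambda$. There are $|Q|$ listed nodes and $|Q|$ rounds, so each term of (5) is multiplied by $2^{|C\cup Q|}>2^s$. We bound the modified sum one round at a time.

The possible lists of a detached node have total weight at most $(1+2\lambda p)^{2N}\le h$.

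Consider Step 3 in a round with $k$ colored children and $|Y|=j$. There are at most $2^{k+2j}$ plane forests, at most $(2N)^j$ labelings, and at most $2sj$ candidates for the further edges. For small $b$, the total weight of this step is at most
$$
\sum_{j\ge0}2^{k+2j}(2Np)^j(2qh)^j\binom{2sj}{\lceil j/10\rceil}p^{\lceil j/10\rceil}
\le2^k\sum_{j\ge0}\Big[16\gamma qh\,(20e\gamma b)^{1/10}\Big]^j\le2^{k+1}.
$$
Charge the factor $2^k$ to the children. An undetached child then weighs $4p$, and a detached child at most $4hp$. Whatever the earlier part of the record, the possible next rounds have total weight at most
$$
\frac2\lambda\Big[(1+4p)^{2N}+\theta\,(1+8p+4hp)^{2N}\Big]\le\frac2\lambda\big(e^{8\gamma}+1\big)\le\frac12,
$$
by (2). The two terms correspond to rounds without and with a skip.

By (3), the initial data have total weight at most
$$
\sum_{k\le22\eta N}\binom{2N}{k}(2qh)^k\le2^{s/2}
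$$
when $\eta$ is small. Summing over the number of rounds, we find that (5) is at most $2\cdot2^{-s/2}$. Lemma 7 now proves Theorem 1, with the set $K\cap V(G)$. ∎

## IV. THE COST OF A DROPLET

### A. Small subgraphs

For a graph $H$ with $n$ nodes and $M$ edges, call $r=M-n$ its *excess*. Call $H$ a *small core* if $n\le\delta N$ and its minimum degree is at least $3$. In that case $n\le2r$ and $M\le3r$.

The expected number of small cores in $G$ with given $n$ and $M$ is at most
$$
\Big(\frac{eN}{n}\Big)^n\Big(\frac{e\gamma n^2}{2MN}\Big)^M\le\Big[e^2(1+\gamma)^3\,\frac nN\Big]^r.
$$
Summing over $n$, the expected number $w_r$ of small cores of excess $r$ satisfies
$$
w_r\le\big[C_0\min(r/N,\delta)\big]^r,\qquad C_0=4e^2(1+\gamma)^3.
$$
Fix $\delta=e^{-2}/C_0$. The last bound then decreases by a factor at least $e$ when $r$ increases by one, and
$$
\sum_{r\ge r_0}w_r\le2\,(C_0r_0/N)^{r_0}.\tag{6}
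$$

Apply Theorem 1 with this $\delta$, and let $c$ be the resulting constant. Outside an event of probability $e^{-cN}$, if $E\ge m\ge1$ then $G[K]$ contains a minimal subgraph $H$ of energy $m$. By minimality, $H$ has minimum degree at least $q$ and no colorable component. It is a small core.

*Proof of Theorem 3(i).* Put $r_q=(q+1)(q-2)/2$, the excess of $K_{q+1}$. Any other graph of minimum degree at least $q$ has $n\ge q+2$, and hence excess at least $n(q-2)/2>r_q$. By (6),
$$
\mathbb P[E\ge1]=\mathbb P[K_{q+1}\subseteq G]+O(N^{-r_q-1}).
$$
The union of two distinct copies of $K_{q+1}$ also has excess greater than $r_q$. The Bonferroni inequalities thus give $\mathbb P[K_{q+1}\subseteq G]\sim\binom N{q+1}p^{q(q+1)/2}$. ∎

For larger energies we use the following extremal result.

**Ngoc–Tuza theorem [17]:** *Let $q\ge3$. A connected graph with $n$ nodes and $M$ edges that is not $q$-colorable has a $q$-colorable subgraph with at least $M-M/q+(n-1)/q+(q-3)/2$ edges.*

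Equivalently, such a graph $H$ has excess at least $qE(H)-1+q(q-3)/2$. Applying this to the $k\le m$ components of our minimal subgraph gives
$$
r\ge qm\quad(q\ge4),\qquad r\ge3m-k\quad(q=3).\tag{7}
$$
In both cases $r\ge2m$, so for a constant $C_1$ and all $m\ge1$,
$$
\mathbb P[E\ge m]\le(C_1m/N)^{2m}+e^{-cN}.\tag{8}
$$
For $q\ge4$, (6) and (7) give the stronger bound
$$
\mathbb P[E\ge m]\le e^{O(m)}(m/N)^{qm}+e^{-cN}.\tag{9}
$$

For $q=3$ and $m\le N$, the case $r>3m$ is covered by (6). Otherwise the components have excesses $r_1,\dots,r_k\ge2$ with sum $r\le3m$. By convexity, $\prod_jr_j^{r_j}\le4^k(3m)^{r-2k+2}$. There are at most $2^r$ such compositions of $r$, and $1/k!\le e^m/m^k$. For given $k$ and $r\ge3m-k$, the expected number of these subgraphs is therefore at most
$$
\frac1{k!}\sum_{r_1+\dots+r_k=r}\ \prod_jw_{r_j}
\le e^{O(m)}\Big(\frac mN\Big)^rm^{-3k}
\le e^{O(m)}\Big(\frac mN\Big)^{3m}\Big(\frac N{m^4}\Big)^k.
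$$
The last factor is largest at $k=0$ or $k=m$, whence
$$
\mathbb P[E\ge m]\le e^{O(m)}\max\big\{(m/N)^{3m},\,(N^2m)^{-m}\big\}+e^{-cN}.\tag{10}
$$

When $m=o(N)$, the term $e^{-cN}$ is negligible in (9) and (10). This proves the upper bounds on the probabilities in Theorem 3(ii) and (iii).

### B. Two constructions

By Theorem 3(i), the graph induced on any fixed set of nodes is colorable with probability at least $1/2$.

*A gas of cliques.* Let $q=3$ and $m\le N^{1/4}$. For each family of $m$ disjoint sets of four nodes, consider the event that these sets form isolated copies of $K_4$ and that the rest of the graph is colorable. These events are disjoint, and each implies $E=m$. Thus
$$
\mathbb P[E=m]\ge\frac{(N/2)^{4m}}{24^m\,m!}\;p^{6m}(1-p)^{4mN}\cdot\frac12\ge e^{-O(m)}(N^2m)^{-m}.
$$
This completes the proof of Theorem 3(iii).

*A single droplet.* Let $m\le N$ and $D_0\le D\le m^{1/3}$, where $D_0$ is a large constant. Set
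$$
n=\lceil m/D\rceil,\qquad M=\big\lceil qm(1+C_2D^{-1/2})\big\rceil,\qquad C_2=2q+2\sqrt{q\ln q}.
$$
Then $M\le2qm\le\binom n2$. Add $M$ distinct uniformly random edges, one at a time, to a fixed set of $n$ nodes.

Any coloring makes a fraction at least $1/q-1/n$ of the pairs monochromatic. Apply Hoeffding's inequality for sampling without replacement, and a union bound over the $q^n$ colorings. With probability at least $1-q^{-n}\ge1/2$, the final energy is at least
$$
M/q-M/n-\sqrt{Mn\ln q}\ \ge\ m.
$$
Each edge raises the energy by at most one. So for some $1\le M'\le M$, a uniform graph with $n$ nodes and $M'$ edges has energy exactly $m$ with probability at least $1/(2M)$.

Now require that the $n$ nodes span such a graph in $G$, that they have no other neighbors, and that the rest of $G$ is colorable. This gives
$$
\mathbb P[E=m]\ge\frac1{4M}\left(\binom n2\frac p{M'}\right)^{M'}(1-p)^{nN}.
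$$
Since $\binom n2p/M'\ge\gamma m/(8qD^2N)$, we obtain
$$
-\ln\mathbb P[E=m]\le qm\big(1+O(D^{-1/2})\big)\Big[\ln\frac Nm+2\ln D+O(1)\Big].\tag{11}
$$

Taking $D=\min\{m^{1/3},\ln(N/m)\}$ completes the proof of Theorem 3(ii). Taking $m=\lceil\epsilon N\rceil$ and $D=\ln^2(1/\epsilon)$ gives the upper bound on $L^+$ in Theorem 2.

### C. The second term of the rate function

At extensive energies, short cycles are too costly to be numerous, and (7) can be improved. The gain of order $\sqrt d$ per node is analogous to Shearer's bound for cuts in triangle-free graphs [18].

**Lemma 8:** *There is $\kappa=\kappa(q)>0$ with the following property. For every $\Delta$ there is $g$ such that any graph $H$ with $M$ edges, degrees $3\le d_x\le\Delta$, and no cycle of length at most $2g$ satisfies*
$$
qE(H)\le M-\sum_x\big(1+\kappa\sqrt{d_x}\big).\tag{12}
$$

*Proof.* Order the nodes uniformly at random. Give each node a color least used among its earlier neighbors, breaking ties uniformly and independently. Suppose $x$ has $j_x$ earlier neighbors, of which $n_\alpha$ have color $\alpha$, and put $\Gamma_x=\max_\alpha(j_x-qn_\alpha)\ge0$. The number of monochromatic edges is $(M-\sum_x\Gamma_x)/q$, so it suffices to bound $\mathbb E[\Gamma_x]$ from below.

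Let $\psi(j)$ be the mean of $\max_\alpha(j-qn_\alpha)$ for $j$ independent uniform colors. It is nondecreasing, since a maximum of martingales is a submartingale. We have $\psi(1)=1$ and $\psi(2)=2$. Also $\psi(j)\ge\mathbb E[(j-qn_1)_+]\ge\kappa_1\sqrt j$ for some $\kappa_1(q)>0$, by the central limit theorem. As $j_x$ is uniform on $\{0,\dots,d_x\}$,
$$
\mathbb E[\psi(j_x)]\ge\frac{2d_x-1}{d_x+1}\ge\frac54,\qquad\mathbb E[\psi(j_x)]\ge\frac{\kappa_1}2\sqrt{d_x}.
$$

The probability that some path of length $g$ starting at $x$ decreases in the order is at most $\Delta^g/g!$. If there is no such path, the colors of the earlier neighbors of $x$ depend on disjoint sets of tie-breaks, by the assumption on cycles. Given the order, these colors are then independent, and they are uniform by symmetry. Hence
$$
\mathbb E[\Gamma_x]\ge\mathbb E[\psi(j_x)]-\Delta^{g+1}/g!.
$$
Choose $g$ so that the error is at most $1/8$. Averaging the two bounds on $\mathbb E[\psi(j_x)]$ with weights $9/10$ and $1/10$ gives $\mathbb E[\Gamma_x]\ge1+\kappa_1\sqrt{d_x}/20$. ∎

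*Proof of the lower bound in Theorem 2.* Fix a small $\epsilon$, and put $\ell=\ln(1/\epsilon)$ and $\nu=\epsilon^2/2$. We first remove large degrees and short cycles.

Suppose more than $\nu N$ edges meet nodes of degree above $\Delta$. Then some set of at most $3\nu N/\Delta$ nodes meets at least $\nu N$ edges. This has probability at most $2^N(3e\gamma/\Delta)^{\nu N}$, which is at most $e^{-N}$ for a large $\Delta=\Delta(\epsilon)$.

Take $g$ from Lemma 8. The probability that $G$ has $k$ node-disjoint cycles of length at most $2g$ is at most $(\sum_{j\le2g}\gamma^j)^k/k!$. For $k=\lceil\nu N/(2g\Delta)\rceil$, this is again at most $e^{-N}$.

Outside these two events, delete the edges meeting nodes of degree above $\Delta$. Then delete the edges meeting a maximal family of disjoint short cycles. This removes at most $\epsilon^2N$ edges, and leaves a graph $G'$ of maximum degree at most $\Delta$ with no cycle of length at most $2g$.

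If $E\ge\epsilon N$ and the conclusion of Theorem 1 holds, then $G'[K]$ has energy at least $m'=\lceil(\epsilon-\epsilon^2)N\rceil$. A minimal subgraph $H$ of energy $m'$ is a small core satisfying (12). By (6), except with probability $(O(\epsilon))^{2q\epsilon N}$, its excess is at most $2q\epsilon N$. We may therefore assume
$$
qm'\le M\le6q\epsilon N.
$$

By (12), such a graph satisfies
$$
\epsilon^{\,qm'-M}\prod_x\epsilon^{\,1+\kappa\sqrt{d_x}}\ge1.
$$
Counting pairings of half-edges, there are at most $(2M)^M/\prod_xd_x!$ graphs with given degrees. For any $t>0$, the expected number of such subgraphs is thus at most
$$
\sum_{qm'\le M\le6q\epsilon N}\epsilon^{\,qm'-M}\Big(\frac{2Mp}{t^2}\Big)^M\Big(1+\sum_{d\ge1}\epsilon^{\,1+\kappa\sqrt d}\,\frac{t^d}{d!}\Big)^N.\tag{13}
$$

Take $t=(\kappa\ell/2)^2$. The inequality $1+\ln z\le2\sqrt z-1$ gives
$$
\frac{t^d}{d!}\le\Big(\frac{et}d\Big)^d\le e^{2\sqrt{td}-d}=\epsilon^{-\kappa\sqrt d}e^{-d}.
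$$
The last factor of (13) is therefore at most $e^{\epsilon N}$. For small $\epsilon$, the sum (13) is at most
$$
2e^{\epsilon N}\Big(\frac{12q\gamma\,\epsilon}{t^2}\Big)^{qm'}=\exp\big\{-q\epsilon N\,[\ell+4\ln\ell+O(1)]\big\}.
$$
The discarded events have smaller probability once $\epsilon$ is small. This gives the lower bound on $L^-$, and proves Theorem 2. ∎

### D. The potential

*Proof of Corollary 4.* All limits are taken along the chosen subsequence. Since $\mathbb P[E=0]\to1$, we have $\mathcal F\le0$, with equality for $y\ge0$.

By (8), for every $t>0$ there is $\epsilon_t>0$ such that
$$
\mathbb E\big[e^{tE};\,E\le\epsilon_tN\big]=O(1)\tag{14}
$$
and $\mathbb P[E>\epsilon_tN]$ is exponentially small. For $y<0$, bounding $E$ by the number of edges gives
$$
\mathbb E[e^{-2yE}]\le\exp\big[\gamma N(e^{-2y}-1)/2\big].
$$
Take $t=1$. By the Cauchy–Schwarz inequality, the contribution of $E>\epsilon_1N$ to $\mathbb E[e^{-yE}]$ tends to zero when $y<0$ is close enough to $0$. Hence $\mathcal F$ vanishes there too.

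On the other hand, $\mathcal F(y)\le y\epsilon+L^+(\epsilon)$ for a fixed small $\epsilon$, so $\mathcal F(y)\to-\infty$ as $y\to-\infty$. The function $\mathcal F$ is continuous and nondecreasing. Its zero set is therefore $[y_c,\infty)$ for some $y_c<0$.

Now take $t=1-y_c$ and $\epsilon_*=\epsilon_t$. Let $y<y'<y_c$ with $y'\ge-t$. The quantity $\mathbb E[e^{-y'E}]$ grows exponentially, and (14) gives
$$
\mathbb E[e^{-yE}]\ge e^{(y'-y)\epsilon_*N}\big(\mathbb E[e^{-y'E}]-O(1)\big).
$$
Thus $\mathcal F(y)\le\epsilon_*(y-y')$, and we let $y'\to y_c$. For $0\le\epsilon\le\epsilon_*$, the supremum defining $\hat L(\epsilon)$ is then attained at $y_c$. The last assertion follows from Theorem 2. ∎

## V. CONCLUSION

For $q\ge3$ colors and any mean degree below $\gamma_c$, a small amount of frustration is cheapest to create in a small part of an Erdős–Rényi graph. Its cost at small energy density is given by (1), and it lies above the Legendre transform of the exact potential by a factor of order $\ln(1/\epsilon)$. To reach this regime, a cavity calculation would have to work at fixed energy and allow for inhomogeneous graphs.

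We have not proved that $L^-=L^+$, nor identified the $O(1)$ term in (1) or the transition point $y_c$. The constant in Theorem 1 is far from optimal. Its true value measures the cost of frustrating the graph as a whole, and it would be interesting to compare it with the rate function of the complexity computed in [1].

## References

[1] O. Rivoire, *The cavity method for large deviations*, J. Stat. Mech. P07004 (2005); arXiv:cond-mat/0506164.

[2] A. Montanari and R. Zecchina, *Optimizing searches via rare events*, Phys. Rev. Lett. **88**, 178701 (2002).

[3] A. Engel, R. Monasson and A. K. Hartmann, *On large deviation properties of Erdős–Rényi random graphs*, J. Stat. Phys. **117**, 387 (2004).

[4] D. Achlioptas and E. Friedgut, *A sharp threshold for k-colorability*, Random Struct. Algorithms **14**, 63 (1999).

[5] M. Bayati, D. Gamarnik and P. Tetali, *Combinatorial approach to the interpolation method and scaling limits in sparse random graphs*, Ann. Probab. **41**, 4080 (2013).

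[6] G. Carenini, Electronic Colloquium on Computational Complexity, report 2026/229.

[7] OpenAI, *A limiting satisfiability threshold for every fixed clause size*, preprint (2026); see the exposition by D. Gamarnik, arXiv:2611.10139.

[8] D. Panchenko, *The satisfiability threshold for random K-SAT and the zero-temperature Mézard–Parisi formula*, arXiv:2611.35973, Sec. 5; see also *The random k-SAT threshold*, arXiv:2612.21251.

[9] E. Shamir and J. Spencer, Combinatorica **7**, 121 (1987); T. Łuczak, Combinatorica **11**, 295 (1991).

[10] J. Conneryd, S. F. de Rezende, J. Nordström, S. Pang and K. Risse, *Graph colouring is hard on average for polynomial calculus and Nullstellensatz*, Proc. FOCS (2023).

[11] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász local lemma*, J. ACM **57**, 11 (2010).

[12] M. Harel, F. Mousset and W. Samotij, *Upper tails via high moments and entropic stability*, Duke Math. J. **171**, 2089 (2022).

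[13] S. Ganguly, E. Hiesmayr and K. Nam, *Upper tail behavior of the number of triangles in random graphs with constant average degree*, Combinatorica **44** (2024).

[14] D. Achlioptas and A. Naor, *The two possible values of the chromatic number of a random graph*, Ann. Math. **162**, 1335 (2005).

[15] R. Mulet, A. Pagnani, M. Weigt and R. Zecchina, *Coloring random graphs*, Phys. Rev. Lett. **89**, 268701 (2002).

[16] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. **3**, 100 (1975).

[17] N. V. Ngoc and Zs. Tuza, *Linear-time approximation algorithms for the max cut problem*, Combin. Probab. Comput. **2**, 201 (1993).

[18] J. B. Shearer, *A note on bipartite subgraphs of triangle-free graphs*, Random Struct. Algorithms **3**, 223 (1992).
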